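\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\,\mathrm{d}}

\title{The Outlier Law of the Iterative Bayesian\\ Robbins--Monro Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The iterative Bayesian Robbins--Monro (IBRM) sequence of Liu, Ma and Goetz rapidly outweighs its prior, yet in simulations it produces fewer outliers than the standard sequence. This study asks whether the prior has a lasting effect on the probability of a wrong estimate. For binary responses, we determine the logarithm of this probability, including its leading constant, for every tolerance between the order $n^{-1/2}$ and the order one. Small errors follow a normal law that ignores the prior. Larger errors follow a stretched-exponential law in which the prior survives through one explicit number, and we locate the transition exactly. When the target response rate is one half, every normal prior, accurate or not, asymptotically more than squares the outlier probability of the standard sequence with the same gain and starting point. Beyond a sharp doubly exponential decay rate, a unimodal prior also changes the stretching exponent, and it makes overestimates exponentially rare if and only if its support is bounded above.
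\end{abstract}

\section{Introduction}

Many thresholds in medicine and engineering have to be located from yes-or-no observations. A stimulus of strength $x_i$ produces the response $y_i=1$ with an unknown probability $f(x_i)$, and $y_i=0$ otherwise. The task is to find the point $x_{\rm t}$ at which this probability has a prescribed value $y_{\rm t}$. The standard Robbins--Monro sequence \cite{RM} with gain $a$ is
\begin{equation}\label{rm}
x_{i+1}=x_i-\frac ai\,(y_i-y_{\rm t}).
\end{equation}
If $af'(x_{\rm t})>1/2$, its error after $n$ steps is asymptotically normal and of order $n^{-1/2}$ \cite{Sacks}.

Liu, Ma and Goetz proposed two ways of supplying this sequence with a prior density $P$ for $x_{\rm t}$ \cite{LMG24,LMG25}. The second is the iterative Bayesian Robbins--Monro (IBRM) sequence
\begin{equation}\label{ibrm}
x_{i+1}=\operatorname{argmax}_x\left(P(x)\prod_{k=1}^{i}\mathcal N\Bigl(x\,\Big|\,x_k-s(y_k-y_{\rm t}),\frac{c^2}{k^2}\Bigr)\right),\qquad s,c>0.
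\end{equation}
The normal factors have a total precision of order $i^3$ and soon dominate the prior. Accordingly, the analysis in \cite{LMG25} finds no difference from the standard sequence in the long-run rate. In simulated brain stimulation, however, IBRM had fewer than half as many outliers. This raises a question that convergence rates cannot settle. Does the effect on outliers fade together with the prior, or does the prior permanently change the probability of a wrong estimate?

Deviation probabilities of the standard sequence were studied by Woodroofe \cite{Woodroofe} and by Koml\'os and R\'ev\'esz \cite{KR}. Stretched-exponential estimates for bounded regression functions go back to this work, and we claim no novelty for the stretching exponent in the absence of a prior. Sample-path large deviation principles \cite{DK,HLNW} describe a sequence restarted at a late step, and so do not see the early steps. Gaussian concentration is known when the restoring drift grows linearly \cite{FM}, which is impossible for binary responses. More recent results include tail bounds for recursive quantile estimators \cite{CKW}, tail bounds derived from Gaussian approximation \cite{HWZM}, and exact tails for constant steps with infinite-variance noise \cite{LLWW}. To our knowledge, neither the influence of a prior on the tail nor, even for Eq.~(\ref{rm}), a sharp formula joining the normal and the stretched-exponential ranges has been obtained.

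We show that the effect is permanent. Let $q=f(+\infty)$ and $\gamma=1-y_{\rm t}/q$. For a class of priors that contains all bounded priors admitted in \cite{LMG25}, and for a fixed $\epsilon>0$,
\[
-\ln\Pr(x_n-x_{\rm t}>\epsilon)\sim C_{f,s}(\epsilon)\,e^{-B/(3sq)}\,n^{\gamma},
\]
with an additional, explicit, slowly growing factor if $q=1$. The constant $C_{f,s}(\epsilon)$ is explicit and free of the prior. The number $B$ is found by running Eq.~(\ref{ibrm}) once with all responses set to zero. Theorem~\ref{main} extends the formula to all bounded tolerances $\epsilon_n\gg n^{-1/2}$. It takes the form of a competition between a normal and a stretched-exponential cost, as in Nagaev's theorem on sums of variables with stretched-exponential tails \cite{Nagaev}, although our observations are bounded. The evaluation of the constant adapts the Laplace transform method for random harmonic series and Euler products \cite{MO,GS}.

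Section~\ref{dev} puts the sequence into recursive form and bounds the action of the prior. Section~\ref{reg} proves the outlier law. Section~\ref{light} treats priors that decay fast enough to change the exponent $\gamma$. Section~\ref{app} draws the consequences for threshold estimation, and Section~\ref{con} summarises.

\section{Sequence development}\label{dev}

\begin{notation}
We shift the axis so that $x_{\rm t}=0$ and write $p=y_{\rm t}$. The starting point $x_1$ is deterministic, $\mathcal F_i$ is generated by $y_1,\dots,y_{i-1}\in\{0,1\}$, and $\Pr(y_i=1\mid\mathcal F_i)=f(x_i)$. The gain of IBRM is $a=3s$. We put
\[
G=f-p,\quad h=-\ln(1-f),\quad \eta_i=y_i-f(x_i),
\]
\[
b=f'(0),\quad \alpha=ab,\quad q=f(+\infty),\quad v=q-p,\quad \gamma=v/q .
\]
The constant $C$ may change from line to line. Constants and error terms are uniform over all response sequences, and $\sim$ means that the ratio tends to one.
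\end{notation}

\begin{assumption}\label{A1}
The function $f:\mathbb R\to(0,1)$ is nondecreasing and twice continuously differentiable, $f'$ is bounded, $f(0)=p$, and $\alpha>1/2$. Moreover, $\int_0^\infty(q-f)<\infty$, and $h$ is regularly varying at $+\infty$.
\end{assumption}

Logistic and probit curves qualify, with or without a positive rate $1-q$ of missed responses. Regular variation is automatic if $q<1$. We only use that $h$ grows at most polynomially and that $h(x')\sim h(x)$ if $x'\sim x\to\infty$ \cite{BGT}. All results are stated for overestimates. Underestimates are covered by the reflection $x\mapsto-x$, $y\mapsto1-y$.

\begin{assumption}\label{A2}
The prior $P\ge0$ is bounded, upper semicontinuous and not identically zero. If Eq.~(\ref{ibrm}) has several maximisers, the largest is taken.
\end{assumption}

\noindent\textbf{Assumptions \ref{A1} and \ref{A2} are in force throughout the paper.}
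\medskip

Let $V=\ln(\sup P/P)\in[0,\infty]$, and set
\[
W_i=\sum_{k=1}^i\frac{k^2}{c^2},\qquad g_i=\frac{i^2}{c^2W_i}=\frac{6i}{(i+1)(2i+1)}=\frac3i+\mathcal O(i^{-2}).
\]
The product of the normal factors in Eq.~(\ref{ibrm}) is proportional to a normal density with precision $W_i$. Call its mean $u_{i+1}$. Then $x_{i+1}=\pi_{i+1}(u_{i+1})$, where $\pi_{i+1}(u)$ is the largest minimiser of $V(x)/W_i+(x-u)^2/2$. With $u_1=x_1$ and $d_i=u_i-x_i$,
\begin{equation}\label{rec}
u_{i+1}=(1-g_i)u_i+g_i\bigl(x_i+s(p-y_i)\bigr)=u_i+g_i\bigl(s(p-y_i)-d_i\bigr).
\end{equation}

\begin{definition}
The \emph{silent run} $\bar x_i,\bar u_i$ is the deterministic sequence obtained when $y_i=0$ for all $i$.
\end{definition}

\begin{lemma}\label{det}
The following statements hold for all $i\ge2$.
\begin{enumerate}
\item[(a)] The map $\pi_i$ is nondecreasing, $u_i\le\bar u_i$, and $\bar x_i\le\bar x_{i+1}$.
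\item[(b)] $|\pi_i(u)-u|^2\le C\,V(u)\,i^{-3}$ for all $u$.
\item[(c)] $|d_i|\le C$, $V(x_i)\le Ci^3$, and $|u_{i+1}-u_i|\le C/i$.
\item[(d)] $-a(1-p)\ln i-C\le u_i\le ap\ln i+C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Adding the optimality inequalities at $u$ and $u'$ gives $(\pi_i(u')-\pi_i(u))(u'-u)\ge0$. Since $0<g_i\le1$, induction in Eq.~(\ref{rec}) gives $u_i\le\bar u_i$. The point $\bar x_i$ maximises the posterior before it is multiplied by a normal factor centred at $\bar x_i+sp$. Hence $\bar x_{i+1}$ is at least as close to this centre as $\bar x_i$ is.

(b) Compare the minimiser with $x=u$ and use $V\ge0$.

(c) Let $e_i=V(x_i)/W_{i-1}+d_i^2/2$ and $\Delta=u_{i+1}-u_i$. Comparing $x_{i+1}$ with $x_i$ gives
\begin{equation}\label{energy}
e_{i+1}\le(1-g_i)\frac{V(x_i)}{W_{i-1}}+\frac{(d_i+\Delta)^2}{2}.
\end{equation}
As $d_i+\Delta=(1-g_i)d_i+g_is(p-y_i)$, convexity yields $e_{i+1}\le(1-g_i)e_i+g_is^2/2$. Thus $e_i\le\max(e_2,s^2/2)\le C$, which implies all three bounds.

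(d) On the silent run, $d_i=sp-\Delta/g_i$. Eq.~(\ref{energy}) gives $e_{i+1}\le e_i+d_i\Delta+\Delta^2/2$, so
\[
(e_{i+1}+sp\,\bar u_{i+1})-(e_i+sp\,\bar u_i)\le2sp\,\Delta-\Bigl(\frac1{g_i}-\frac12\Bigr)\Delta^2\le\frac{(sp)^2g_i}{1-g_i/2}.
\]
Summing and using $e_i\ge0$, we obtain $\bar u_i\le3sp\ln i+C$. Part (a) gives the upper bound, and reflection gives the lower bound.
\end{proof}

The next definition collects what the outlier analysis needs. It allows us to treat IBRM and its competitors together.

\begin{definition}\label{regular}
A sequence $\{x_i\}$ with $\mathcal F_i$-measurable $x_i$ is \emph{regular with gain $a$} if there are $\mathcal F_i$-measurable $u_i$ and $\delta\in(0,1]$ such that $u_i\le\bar u_i$ and
\begin{equation}\label{R}
u_{i+1}=u_i-\frac ai(y_i-p)+\xi_i,\qquad
i|\xi_i|+|x_i-u_i|\le\begin{cases}C/i&\text{if }|u_i|\le1,\\ C/i^{\delta}&\text{always.}\end{cases}
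\end{equation}
Its \emph{offset} is
\[
B=\lim_{i\to\infty}(\bar x_i-ap\ln i).
\]
The limit exists because $\sum|\xi_i|<\infty$.
\end{definition}

\begin{assumption}\label{A3}
There are $0<\kappa_+<1/(sp)$ and $0<\kappa_-<1/(s(1-p))$ such that $V(\pm x)\le Ce^{\kappa_\pm x}$ for all $x\ge0$.
\end{assumption}

This covers normal priors, their finite mixtures, and all bounded positive priors with bounded $P'/P$. No smoothness or unimodality is required.

\begin{lemma}\label{isreg}
Under Assumption~\ref{A3}, the IBRM sequence is regular with gain $a=3s$.
\end{lemma}

\begin{proof}
By Lemma~\ref{det}(d), $V(u_i)\le Ci^{3-2\delta}$ for some $\delta\in(0,1]$. Lemma~\ref{det}(b) then gives $|d_i|\le Ci^{-\delta}$, and $|d_i|\le Ci^{-3/2}$ if $|u_i|\le1$. By Eq.~(\ref{rec}), $i|\xi_i|\le C(|d_i|+1/i)$. The inequality $u_i\le\bar u_i$ is Lemma~\ref{det}(a).
\end{proof}

\begin{remark}
The standard sequence is regular with $u_i=x_i$. So is the prior-information sequence of \cite{LMG24} with steps $a/i$ and a normal prior, which follows each standard step by a linear contraction of relative size $\mathcal O(i^{-2})$ towards the prior mean.
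\end{remark}

\section{Outliers of regular sequences}\label{reg}

In this section, $\{x_i\}$ is any regular sequence with gain $a$ and offset $B$. Its mean motion is $\mathrm du/\mathrm d\ln k=-aG(u)$. For $u>0$, this motion conserves $k\Psi(u)$, where
\[
\Psi(u)=\exp\left(\frac{u}{av}-\frac1a\int_u^\infty\Bigl(\frac1{G(w)}-\frac1v\Bigr)\dd w\right).
\]
The function $\Psi$ increases from $0$ to $\infty$. An error $\epsilon$ at step $n$ requires the noise to raise the conserved quantity to $T=n\Psi(\epsilon)$. We first find the cost of doing so at the start of the run, and then the cost of doing so later.

\begin{notation}\label{not2}
For large $T$, let $K=e^{-B/(aq)}T^\gamma$, $h_T=h(ap\gamma\ln T)$, and
\[
J(T)=\begin{cases}\Gamma_qK&\text{if }q<1,\\ h_TK&\text{if }q=1,\end{cases}
\qquad
\Gamma_q=q\exp\left(\int_0^1\ln\ln\frac{1-qw}{(1-q)w}\dd w\right).
\]
Let $\omega=\ln T$ if $q<1$ and $\omega=h_T^2$ if $q=1$. Put $L=\lceil K/\omega\rceil$ and $N=\lceil K\omega\rceil$. As $T\to\infty$,
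\begin{equation}\label{scales}
\omega\to\infty,\qquad\ln\omega=\mathcal O(\ln\ln T),\qquad J(T)=o(N),\qquad N=o(T).
\end{equation}
\end{notation}

\subsection{Early-stage analysis}

We use the following form of a theorem of Plachky and Steinebach \cite{PS}.

\begin{lemma}\label{tilt}
Let $t_n\to\infty$, and suppose that $t_n^{-1}\ln E\,e^{\lambda t_nY_n}\to\varphi(\lambda)$ for all $\lambda>0$, where $\varphi$ has a continuous, strictly increasing derivative. If $\theta_n\to\varphi'(\lambda)$ for some $\lambda>0$, then
\[
t_n^{-1}\ln\Pr(Y_n\ge\theta_n)\to\varphi(\lambda)-\lambda\varphi'(\lambda).
\]
\end{lemma}

\begin{proof}
Markov's inequality gives the upper bound. For $\lambda'>\lambda$, tilt the law by $e^{\lambda't_nY_n}$. Markov's inequality at parameters on either side of $\lambda'$ shows that $Y_n\to\varphi'(\lambda')$ in probability under the tilted law. Undoing the tilt bounds the lower limit by $\varphi(\lambda')-\lambda'\varphi'(\lambda')$. Now let $\lambda'\downarrow\lambda$.
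\end{proof}

\begin{lemma}\label{early}
For every fixed $r>0$, as $T\to\infty$,
\[
-\ln\Pr\bigl(u_N>0,\ N\Psi(u_N)\ge rT\bigr)\sim r^\gamma J(T).
\]
\end{lemma}

\begin{proof}
We have $av\ln\Psi(u)=u+o(1)$ as $u\to\infty$, and $av\ln T=aq\ln K+B$. The event in question is therefore
\[
\mathcal A=\{u_N\ge ap\ln K+B-av\ln\omega+av\ln r+o(1)\}.
\]
Let $S=\sum_{k=L}^{N-1}(1-y_k)/k$. Definition~\ref{regular} gives
\[
u_N=u_L+aS-2a(1-p)\ln\omega+o(1),\qquad u_L\le\bar u_L=ap\ln(K/\omega)+B+o(1).
\]
Hence $\mathcal A$ implies
\begin{equation}\label{thr}
S\ge(2-q)\ln\omega+q\ln r^\gamma+o(1).
\end{equation}
Conversely, if $y_1=\dots=y_{L-1}=0$, then Eq.~(\ref{thr}) with a suitable $o(1)$ implies $\mathcal A$.

Put $x_\pm=ap\ln K\pm C\ln\omega$ with $C$ large, so that $x_\pm\sim ap\gamma\ln T$. We always have $x_k\le x_+$ for $k\le N$. On $\mathcal A$ we also have $x_k\ge x_-$ for $L\le k\le N$, because $u_k$ moves by at most $2a\ln\omega+o(1)$ in this range. Realise the responses as $1-y_k=\mathbf 1\{U_k\le1-f(x_k)\}$ with independent uniform variables $U_k$, and define
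\[
\ell_\pm=1-f(x_\mp),\qquad S_\pm=\sum_{k=L}^{N-1}\frac{\mathbf 1\{U_k\le\ell_\pm\}}k .
\]
Then $S\ge S_-$ always, and $S\le S_+$ on $\mathcal A$. The event $y_1=\dots=y_{L-1}=0$ is independent of $S_-$ and has probability at least $e^{-Lh(x_+)}=e^{-o(J(T))}$. It remains to show that each of $S_\pm$ satisfies Eq.~(\ref{thr}) with probability $\exp(-(1+o(1))r^\gamma J(T))$.

\emph{Case $q=1$.} If $j$ of the indicators equal one, their weighted sum is at most $\sum_{k=L}^{L+j-1}1/k=\ln(1+j/L)+o(1)$, with equality for the first $j$. The least $j$ that allows Eq.~(\ref{thr}) therefore satisfies $j\sim r^\gamma K$. The probability lies between $\ell_\pm^{\,j}$ and $\binom Nj\ell_\pm^{\,j}\le(eN\ell_\pm/j)^j$. Since $-\ln\ell_\pm\sim h_T$ and $\ln(eN/j)=\mathcal O(\ln h_T)=o(h_T)$, the claim follows.

\emph{Case $q<1$.} Let $\ell=1-q$ and $\Lambda(\zeta)=\ln(1-\ell+\ell e^\zeta)$. As $q-f$ is monotone and integrable at $+\infty$, we have $0\le\ell_\pm-\ell=o(1/\ln T)$. Replacing $\ell$ by $\ell_\pm$ changes $\Lambda(\zeta)$ by at most $C(\ell_\pm-\ell)\zeta$ for $\zeta\ge0$. Thus, for fixed $\lambda>0$,
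\[
\ln E\,e^{\lambda KS_\pm}=\sum_{k=L}^{N-1}\Lambda\Bigl(\frac{\lambda K}k\Bigr)+o(K)
=\lambda K\int_{\lambda/\omega}^{\lambda\omega}\frac{\Lambda(\zeta)}{\zeta^2}\dd\zeta+o(K).
\]
Here the monotone sum differs from the integral by $\mathcal O(\omega)$. Two integrations by parts give
\begin{align*}
\int_{\lambda/\omega}^{\lambda\omega}\frac{\Lambda(\zeta)}{\zeta^2}\dd\zeta
&=\Bigl[\Lambda'(\zeta)\ln\zeta-\frac{\Lambda(\zeta)}\zeta\Bigr]_{\lambda/\omega}^{\lambda\omega}-\int_{\lambda/\omega}^{\lambda\omega}\Lambda''(\zeta)\ln\zeta\dd\zeta\\
&=(2-q)\ln\omega+q\ln\lambda-q-\int_0^\infty\Lambda''(\zeta)\ln\zeta\dd\zeta+o(1).
\end{align*}
The substitution $\Lambda'(\zeta)=1-qw$ turns the last integral into $q\ln(\Gamma_q/q)$. Lemma~\ref{tilt} therefore applies to $S_\pm-(2-q)\ln\omega$ with speed $K$ and
\[
\varphi(\lambda)=q\lambda\bigl(\ln(q\lambda/\Gamma_q)-1\bigr).
\]
At $\lambda=r^\gamma\Gamma_q/q$ we find $\varphi'(\lambda)=q\ln r^\gamma$ and $\lambda\varphi'(\lambda)-\varphi(\lambda)=r^\gamma\Gamma_q$, as required.
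\end{proof}

\subsection{Late-stage analysis}

We need a version of the conserved quantity that is smooth across the root. Define
\[
H(u)=u\exp\left(\int_0^u\Bigl(\frac b{G(w)}-\frac1w\Bigr)\dd w\right),\qquad Z_k=k^\alpha H(u_k).
\]
On $(0,\infty)$, $H$ is a constant multiple of $\Psi^\alpha$, since both have the logarithmic derivative $b/G$.

\begin{lemma}\label{incr}
We have $Z_{k+1}-Z_k=-ak^{\alpha-1}H'(u_k)\eta_k+R_k$, where
\begin{align}
|R_k|&\le C\bigl(k^{\alpha-2}+|Z_k|k^{-1-\delta}\bigr),\label{rem}\\
|H'(u_k)-1|&\le C|H(u_k)|,\label{slope}\\
\Bigl|H'(u_k)\sqrt{f(x_k)(1-f(x_k))}-\sqrt{p(1-p)}\Bigr|&\le C\bigl(|H(u_k)|+1/k\bigr).\label{sd}
\end{align}
Moreover, $E\,Z_k^2\le Ck^{2\alpha-1}$.
\end{lemma}

\begin{proof}
The function $G(u)/u$ extends to a positive $C^1$ function with value $b$ at zero. Hence $H$ is $C^2$, with $H'>0$, $H'(0)=1$ and $GH'=bH$. In particular, $|H|\le H'/b$. Differentiation shows that $H''/H'=(b-f')/G$, which is bounded. For $|u|\le1$, both $|u|$ and $|H'(u)-1|$ are at most $C|H(u)|$. For $|u|>1$, both $1$ and $H'(u)$ are at most $C|H(u)|$. This proves Eq.~(\ref{slope}). It also proves Eq.~(\ref{sd}), because $|f(x_k)-p|\le C(|u_k|+1/k)$ when $|u_k|\le1$.

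The step $u_{k+1}-u_k=-\frac ak(\eta_k+G(x_k))+\xi_k$ is $\mathcal O(1/k)$, and $H'$ changes by a bounded factor along it. By Taylor's formula and $\alpha H=aGH'$,
\begin{align*}
\frac{Z_{k+1}-Z_k}{k^\alpha}&=\frac\alpha kH(u_k)+H'(u_k)\bigl(u_{k+1}-u_k+\mathcal O(k^{-2})\bigr)\\
&=H'(u_k)\Bigl(-\frac ak\eta_k+\frac ak\bigl(G(u_k)-G(x_k)\bigr)+\xi_k+\mathcal O(k^{-2})\Bigr).
\end{align*}
Applying Eq.~(\ref{R}) separately for $|u_k|\le1$ and $|u_k|>1$ gives Eq.~(\ref{rem}). Finally, $E(\eta_k\mid\mathcal F_k)=0$ and Eqs.~(\ref{rem}) and (\ref{slope}) yield
\[
E\,Z_{k+1}^2\le(1+Ck^{-1-\delta})\,E\,Z_k^2+Ck^{2\alpha-2},
\]
where we used $2|Z_k|k^{\alpha-2}\le Z_k^2k^{-2}+k^{2\alpha-2}$. Iteration proves the last claim, as $\alpha>1/2$.
\end{proof}

\begin{notation}\label{not3}
Let $\epsilon_n>0$ be bounded with $\sqrt n\,\epsilon_n\to\infty$. Put
\[
\sigma^2=\frac{a^2p(1-p)}{2\alpha-1},\qquad Q_n=\frac{n\epsilon_n^2}{2\sigma^2},\qquad T=n\Psi(\epsilon_n),\qquad J_n=J(T),\qquad t=\min(Q_n,J_n).
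\]
Here $\sigma^2$ is the classical limiting variance of Eq.~(\ref{rm}). As $T$ is of order $n\epsilon_n^{1/\alpha}$, we have $T\to\infty$, $t\to\infty$ and $N=o(n)$, with $N$ from Notation~\ref{not2}. Let $z=n^\alpha H(\epsilon_n)$ and $X_k=Z_k/z$. Then $n^{\alpha-1/2}=o(z)$, and $X_k=(k\Psi(u_k)/T)^\alpha$ whenever $u_k>0$. We use the conventions $0/0=0$ and $\theta/0=\infty$ for $\theta>0$.
\end{notation}

\begin{lemma}\label{late}
Suppose that, along a subsequence, $\epsilon_n$ converges and $t/Q_n\to\rho$. Let $0<\theta\le2$. The following bounds hold along that subsequence.
\begin{enumerate}
\item[(a)] Uniformly over $N\le j\le n$ and over histories with $|X_j|\le2$,
\[
\limsup\frac1t\ln\Pr\Bigl(\max_{j\le k\le n}|X_k-X_j|\ge\theta\Bigm|\mathcal F_j\Bigr)\le-\frac{\theta^2}\rho .
\]
\item[(b)] If $\rho>0$, then uniformly over histories with $|X_N|\le2$,
\[
\liminf\frac1t\ln\Pr(X_n-X_N\ge\theta\mid\mathcal F_N)\ge-\frac{\theta^2}\rho .
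\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A_k=a\sqrt{p(1-p)}\,k^{\alpha-1}/z$. We first show that
\begin{equation}\label{A}
t\sum_{k=N}^{n-1}A_k^2\to\frac\rho2,\qquad t\max_{N\le k\le n}\Bigl(A_k+\frac1k\Bigr)\to0 .
\end{equation}
The sum is asymptotic to $\sigma^2/(nH(\epsilon_n)^2)$, and $tA_n\le Ct/(n\epsilon_n)$. If $\epsilon_n\to0$, the first limit follows from $H(\epsilon_n)\sim\epsilon_n$, and $t\le Q_n$ gives $tA_n\to0$. Otherwise $t\le J_n=o(n)$, so $\rho=0$ and both conclusions hold again. By Eq.~(\ref{scales}), $t/N\to0$ and $tA_N\le C(t/N)(N/T)^\alpha\to0$. Since $A_k$ is monotone in $k$, Eq.~(\ref{A}) follows.

To obtain uniformity, choose an arbitrary admissible $j$ and history for each $n$, and condition on that history. Let $\tau$ be the first $k\ge j$ with $|X_k|>5$. Define a martingale with $M_j=0$ whose increment at step $k$ is $-ak^{\alpha-1}H'(u_k)\eta_k/z$ for $k<\tau$, and $A_k$ times an independent random sign for $k\ge\tau$. Since $\sum_{k<n}k^{\alpha-2}\le Cn^{\alpha-1/2}=o(z)$, Eq.~(\ref{rem}) gives
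\begin{equation}\label{XM}
X_k-X_j=M_k+o(1)\qquad\text{for }j\le k\le\min(\tau,n).
\end{equation}
By Eqs.~(\ref{slope}) and (\ref{sd}), every increment of $M$ is bounded by $C(A_k+1/k)$ and has a conditional standard deviation $\varsigma_k=A_k+\mathcal O(1/k)$. Therefore, by Eq.~(\ref{A}), for each fixed real $\lambda$,
\[
\ln E\bigl(e^{\lambda t(M_{k+1}-M_k)}\bigm|\text{past}\bigr)=(1+o(1))\,\lambda^2t^2\varsigma_k^2/2 .
\]
The triangle inequality in $\ell^2$ and $t\sum_{k\ge N}k^{-2}\to0$ show that $t\sum_{k=j}^{n-1}\varsigma_k^2\le\rho/2+o(1)$, with equality if $j=N$. All these errors have deterministic bounds. Hence
\[
\ln E\,e^{\lambda tM_n}\le t\bigl(\rho\lambda^2/4+o(1)\bigr),\qquad\text{with equality if }j=N .
\]
Doob's inequality for $e^{\pm\lambda tM_k}$, optimised over $\lambda$, gives for every $\theta'>0$
\begin{equation}\label{doob}
\limsup\frac1t\ln\Pr\Bigl(\max_{j\le k\le n}|M_k|\ge\theta'\Bigr)\le-\frac{\theta'^2}\rho .
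\end{equation}
The displacement $|X_k-X_j|$ first reaches $\theta$ no later than $\tau$. Thus (a) follows from Eqs.~(\ref{XM}) and (\ref{doob}) as $\theta'\uparrow\theta$.

If $\max_k|M_k|<5/2$ and $n$ is large, then $\tau>n$. The probability in (b) is therefore at least
\[
\Pr\bigl(M_n\ge\theta+o(1)\bigr)-\Pr\bigl(\max\nolimits_k|M_k|\ge5/2\bigr).
\]
Lemma~\ref{tilt} evaluates the first term as $\exp(-t(\theta^2/\rho+o(1)))$. The second is negligible in comparison by Eq.~(\ref{doob}).
\end{proof}

\subsection{Outlier probability analysis}

\begin{theorem}\label{main}
Let $\{x_i\}$ be the IBRM sequence under Assumption~\ref{A3}, or any other regular sequence. For every bounded sequence $\epsilon_n>0$ with $\sqrt n\,\epsilon_n\to\infty$,
\begin{equation}\label{law}
-\ln\Pr(x_n>\epsilon_n)\sim\min_{0\le r\le1}\left\{(1-r)^2\,\frac{n\epsilon_n^2}{2\sigma^2}+r^{\gamma/\alpha}J\bigl(n\Psi(\epsilon_n)\bigr)\right\}.
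\end{equation}
In particular, for every fixed $\epsilon>0$,
\begin{equation}\label{fixed}
-\ln\Pr(x_n>\epsilon)\sim e^{-B/(aq)}\bigl(n\Psi(\epsilon)\bigr)^\gamma\times
\begin{cases}\Gamma_q&\text{if }q<1,\\ h(ap\gamma\ln n)&\text{if }q=1.\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Write $\beta=\gamma/\alpha\in(0,2)$. It suffices to consider subsequences along which $\epsilon_n$ converges, $t/Q_n\to\rho$ and $t/J_n\to\rho'$. Then $\max(\rho,\rho')=1$. The right-hand side of Eq.~(\ref{law}), divided by $t$, tends to
\[
I=\min_{0\le r\le1}\left\{\frac{(1-r)^2}\rho+\frac{r^\beta}{\rho'}\right\}\in(0,1].
\]
Fix $\vartheta=1/m$ with an integer $m\ge4$. By Eq.~(\ref{R}), $|x_n-u_n|=o(\epsilon_n+|u_n|)$. Since $H$ is increasing and $H(u)/u$ is continuous and positive, for large $n$,
\begin{equation}\label{incl}
\{X_n\ge1+\vartheta\}\subset\{x_n>\epsilon_n\}\subset\{X_n\ge1-\vartheta\}.
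\end{equation}
Lemma~\ref{early} states that $-\ln\Pr(X_N\ge r)\sim r^\beta J_n$ for $r>0$. This rate is strictly increasing in $r$, so also
\begin{equation}\label{window}
-\ln\Pr(r\le X_N<r+\vartheta)\sim r^\beta J_n .
\end{equation}

\emph{Upper bound on the probability.} Suppose that $X_n\ge1-\vartheta$. There are three possibilities.
\begin{enumerate}
\item $X_N\ge1-2\vartheta$. Lemma~\ref{early} bounds the probability of this event.
\item $l\vartheta\le X_N<(l+1)\vartheta$ for some $1\le l\le m-3$. Then $X$ subsequently moves by at least $1-(l+2)\vartheta$, and we combine Eq.~(\ref{window}) with Lemma~\ref{late}(a).
\item $X_N<\vartheta$. Let $j$ be the first index from $N$ onwards with $X_j\ge0$. If $j>N$, then $0\le u_j\le C/j$, and so $X_j\le Cj^{\alpha-1}/z=o(1)$. In any case $0\le X_j<\vartheta$. Thus $X$ moves by at least $1-2\vartheta$ after the stopping time $j$, and Lemma~\ref{late}(a) applies.
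\end{enumerate}
Adding these finitely many contributions, we get
\[
\liminf\frac{-\ln\Pr(x_n>\epsilon_n)}t\ge\min_{0\le l\le m-2}\left\{\frac{(1-2\vartheta-l\vartheta)^2}\rho+\frac{(l\vartheta)^\beta}{\rho'}\right\}\ge(1-2\vartheta)^2I .
\]
The last step uses $r=l\vartheta/(1-2\vartheta)$ and $\beta<2$.

\emph{Lower bound on the probability.} If $\rho,\rho'>0$, let $r$ attain $I$, and require
\[
r+\vartheta\le X_N<r+2\vartheta,\qquad X_n-X_N\ge1-r+\vartheta .
\]
By Eq.~(\ref{window}) and Lemma~\ref{late}(b), this has probability at least
\[
\exp\left(-t\Bigl(\frac{(r+\vartheta)^\beta}{\rho'}+\frac{(1-r+\vartheta)^2}\rho+o(1)\Bigr)\right).
\]
If $\rho=0$, then $I=1$. Require $1+2\vartheta\le X_N<1+3\vartheta$. By Lemma~\ref{late}(a), $X$ then moves by less than $\vartheta$ with conditional probability tending to one. This gives the bound $\exp(-t((1+2\vartheta)^\beta+o(1)))$.

If $\rho'=0$, then again $I=1$. Lemma~\ref{incr} gives $E\,X_N^2\to0$, so $|X_N|\le\vartheta$ with probability tending to one. Lemma~\ref{late}(b) with $\theta=1+2\vartheta$ gives the bound $\exp(-t((1+2\vartheta)^2+o(1)))$.

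In all three cases $X_n\ge1+\vartheta$, and Eq.~(\ref{incl}) applies. Letting $m\to\infty$ proves Eq.~(\ref{law}). For fixed $\epsilon$ we have $J_n=o(Q_n)$, which gives Eq.~(\ref{fixed}).
\end{proof}

\begin{remark}
The prior, the spread $c$ and the starting point enter Eq.~(\ref{law}) only through $B$. The proof also explains why they enter at all. For fixed $\epsilon$ we have $\rho=0$, so the third possibility above is negligible compared with $\Pr(x_n>\epsilon)$. Given an outlier at step $n$, it follows that $x_N=(1+o(1))\,ap\gamma\ln n$ with conditional probability tending to one, where $N=n^{\gamma+o(1)}$. An outlier is thus a run that was carried far away at its beginning and has not yet returned. The prior shifts the distance covered by a constant, and this multiplies the number of misleading responses required.
\end{remark}

\section{Outliers under light-tailed priors}\label{light}

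We now drop Assumption~\ref{A3}. The prior may then hold back the silent run for ever.

\begin{assumption}\label{A4}
For some $\mu$, the prior is nondecreasing on $(-\infty,\mu]$ and nonincreasing on $[\mu,\infty)$. The tolerance $\epsilon>0$ is fixed, $P(0)>0$, and $P(\epsilon)>0$.
\end{assumption}

\begin{theorem}\label{order}
Under Assumption~\ref{A4}, the IBRM sequence has the following properties for all large $n$.
\begin{enumerate}
\item[(a)] If the support of $P$ is bounded above, then $\Pr(x_n>\epsilon)\le e^{-n/C}$.
\item[(b)] Otherwise, let $k_n=\min\{k\ge2:\bar x_k\ge av\ln(n/k)\}$. Then
\[
k_n/C\le-\ln\Pr(x_n>\epsilon)\le C\,k_n\,h\bigl(av\ln(n/k_n)\bigr)=o(n).
\]
If $q<1$, both bounds are of order $k_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
By unimodality, the maximum of $V$ on a compact interval is attained at an endpoint, and $\pi_k(u)$ lies between $u$ and $\mu$. If $u_k\ge\mu$, then $x_k\le u_k$. If $0\le u_k<\mu$, then $V(u_k)\le V(0)$. Lemma~\ref{det}(b) therefore gives
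\begin{equation}\label{push}
-g_kd_k\le C_1k^{-5/2}\qquad\text{whenever }u_k\ge0 .
\end{equation}
It also gives $\pi_k(u)\to u$ for $0\le u\le\epsilon$. In this proof, $L<n$ is an integer to be chosen, and $M_k=-s\sum_{i=L}^{k-1}g_i\eta_i$. Then
\begin{equation}\label{drift}
u_{k+1}=u_k-g_kd_k-sg_kG(x_k)+M_{k+1}-M_k .
\end{equation}
By the maximal Azuma--Hoeffding inequality, the event $\mathcal G=\{\sup_{k\ge L}|M_k|\le\epsilon/16\}$ has probability at least $1-2e^{-L/C}$, conditionally on $\mathcal F_L$.

\emph{The silent run in case (b).} The sequence $\bar x_k$ is nondecreasing for $k\ge2$. If it had a finite limit, the weighted means $\bar u_k$ would satisfy $\bar u_k-\bar x_k\to sp$. However, $V$ is bounded on compact subsets of $[\bar x_2,\infty)$, so Lemma~\ref{det}(b) would force $\bar u_k-\bar x_k\to0$. Hence $\bar x_k\to\infty$. Consequently $k_n\to\infty$ and $k_n=o(n)$. As $h$ grows at most polynomially, the upper estimate in (b) is $o(n)$.

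\emph{Upper bound on the probability.} We show that, for all sufficiently large $L$ and a constant $C_2$,
\begin{equation}\label{need}
\mathcal G\text{ and }x_n>\epsilon\quad\text{imply}\quad\bar x_L\ge av\ln(n/L)-C_2 .
\end{equation}
Let $\tilde u_k=u_k-M_k-C_1\sum_{i=L}^{k-1}i^{-5/2}$, so that $|\tilde u_k-u_k|\le\epsilon/8$ on $\mathcal G$. If $u_k\ge\epsilon/2$, then $x_k\ge\pi_k(\epsilon/2)\ge\epsilon/4$. Also $x_k\ge\tilde u_k-C_3$ by Lemma~\ref{det}(c). With $\hat G(u)=G(\max(\epsilon/4,u-C_3))>0$, Eqs.~(\ref{push}) and (\ref{drift}) give
\begin{equation}\label{down}
\tilde u_{k+1}\le\tilde u_k-sg_k\hat G(\tilde u_k)\qquad\text{whenever }u_k\ge\epsilon/2 .
\end{equation}
Monotonicity of $\pi_n$ shows that $x_n>\epsilon$ implies $u_n>7\epsilon/8$. If $j\in[L,n)$ were the last index with $u_j<\epsilon/2$, Eq.~(\ref{down}) would give $u_n\le u_{j+1}+\epsilon/4\le3\epsilon/4+C/L$, a contradiction. Thus Eq.~(\ref{down}) applies throughout $[L,n)$.

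The function $\Phi(u)=\int_0^u\mathrm dw/\hat G(w)$ is increasing and concave, so $\Phi(\tilde u_{k+1})\le\Phi(\tilde u_k)-sg_k$. By Assumption~\ref{A1}, $\Phi(u)\le u/v+C$ for $u\ge0$. Hence
\[
0\le\Phi(\tilde u_n)\le u_L/v-a\ln(n/L)+C .
\]
Since $u_L\le\bar x_L+C$, Eq.~(\ref{need}) follows.

Now let $c_0>0$ be a small constant. In case (a), $\bar x_L$ is bounded above, and we take $L=\lfloor c_0n\rfloor$. In case (b), we take $L=\lfloor c_0k_n\rfloor$ and note that $\bar x_L\le\bar x_{k_n-1}<av\ln(n/(k_n-1))$. In both cases the inequality in Eq.~(\ref{need}) fails. Therefore $\Pr(x_n>\epsilon)\le2e^{-L/C}$.

\emph{Lower bound on the probability in case (b).} Take $L=mk_n$ with a large fixed integer $m$. Lemma~\ref{det}(a) and (c) give
\[
av\ln(n/k_n)\le\bar x_L\le av\ln(n/k_n)+C(1+\ln m).
\]
For large $n$, the event that $y_1=\dots=y_{L-1}=0$ and $\mathcal G$ occurs has probability at least $\frac12e^{-Lh(\bar x_L)}$, which is of the required size. It remains to show that this event implies $x_n>\epsilon$. The constants below do not depend on $m$.

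If $0\le u_k\le\bar x_L$, then $V(u_k)\le\max(V(0),V(\bar x_L))\le CL^3$, and so $|d_k|\le C(L/k)^{3/2}$. The terms $g_k|d_k|$ of all such indices $k\ge L$ sum to at most $C$. Let $l$ be the first index in $[L,n]$ with $u_l<0$, or $l=n$ if there is none. Let $j$ be the last index in $[L,l]$ with $u_j\ge\bar x_L$, or $j=L$ if there is none. In either case $u_j\ge\bar x_L-C$. Summing Eq.~(\ref{drift}) from $j$ to $l-1$ and using $G\le v$, we obtain
\[
u_l\ge\bar x_L-av\ln(n/L)-C\ge av\ln m-C .
\]
For large $m$, this forces $l=n$ and, since $|d_n|\le C$, also $x_n>\epsilon$.
\end{proof}

\begin{theorem}\label{phase}
Let Assumption~\ref{A4} hold, let the support of $P$ be unbounded above, and suppose that $\ln(1+V(x))/x\to\kappa\in[0,\infty]$ as $x\to+\infty$. Then
\[
\Pr(x_n>\epsilon)=\exp\bigl(-n^{\gamma_\kappa+o(1)}\bigr),\qquad
\gamma_\kappa=\max\left\{\gamma,\ \frac{\kappa sv}{1+\kappa sv}\right\},
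\]
where $\gamma_\infty=1$. Thus the prior changes the exponent if and only if $\kappa>1/(sp)$.
\end{theorem}

\begin{proof}
Let $w=\min(ap,3/\kappa)$. Lemma~\ref{det}(c) and (d) give $\limsup\bar x_k/\ln k\le w$. If $w>0$, take $0<w'<w$. Whenever $k$ is large and $\bar u_k\le w'\ln k$, we have $V(\bar u_k)\le k^{\kappa w'+o(1)}=o(k^3)$. At such indices, Lemma~\ref{det}(b) and Eq.~(\ref{rec}) give $\bar u_{k+1}-\bar u_k=(ap+o(1))/k$. Hence $\bar u_k-w'\ln k$ eventually increases whenever it is negative. Its increments are bounded, so it is bounded below.

It follows that $\bar x_k/\ln k\to w$. Therefore $\ln k_n/\ln n\to av/(av+w)=\gamma_\kappa$. Theorem~\ref{order}(b) and $h(av\ln n)=n^{o(1)}$ complete the proof.
\end{proof}

\begin{remark}
The bound $1/(sp)$ in Assumption~\ref{A3} thus cannot be increased. Priors with $0<\kappa<\infty$ arise naturally if $x$ is the logarithm of the stimulus. A gamma prior for the stimulus then has $\kappa=1$, and a normal prior restricted to positive stimuli has $\kappa=2$.
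\end{remark}

\section{Threshold estimation with IBRM}\label{app}

\subsection{Background}

The digital motor threshold methods for transcranial magnetic stimulation in \cite{LMG25} record only whether a response exceeds a fixed level. They correspond to $p=1/2$, with our $s$ equal to twice the step parameter used there. The reported simulations use a normal prior with standard deviation $10$ and, for IBRM, $c=30$. We can now quantify the long-run effect of such a prior for a fixed subject, and determine how large an error must be before the prior matters.

\subsection{Result and discussion}

\begin{theorem}\label{square}
Let $x_n$ be the IBRM sequence with prior $\mathcal N(\mu,\sigma_0^2)$, and let $x_n^{\rm r}$ be the standard sequence with gain $a=3s$. Let both start at $\mu$, and put $\nu=c^2/\sigma_0^2$. For all $\mu$ and all $\epsilon>0$,
\[
\lim_{n\to\infty}\frac{\ln\Pr(x_n>\epsilon)}{\ln\Pr(x_n^{\rm r}>\epsilon)}=e^{pD(\nu)/q}>4^{p/q},
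\qquad
D(\nu)=\sum_{i=1}^\infty\left(\frac1i-\frac{i^2}{3\bigl(\nu+\sum_{k\le i}k^2\bigr)}\right).
\]
For $p=1/2$, the limit exceeds $2$.
\end{theorem}

\begin{proof}
Multiplying the normal densities, as in \cite{LMG25}, gives $x_{i+1}=x_i-s_i(y_i-p)$ with $s_i=si^2/(\nu+\sum_{k\le i}k^2)$. The offset of the standard sequence therefore exceeds that of IBRM by $p\sum_i(a/i-s_i)=apD(\nu)$. Eq.~(\ref{fixed}) gives the limit. The function $D$ is strictly increasing, and
\[
D(0)=\sum_{i=1}^\infty\Bigl(\frac1i-\frac2{i+1}+\frac2{2i+1}\Bigr)=\ln4 .\qedhere
\]
\end{proof}

For the parameters above, $\nu=9$ and $D(9)\approx2.04$. With $q=1$, IBRM raises the outlier probability of the standard sequence to a power of about $2.8$. This advantage does not depend on the accuracy of the prior mean. It comes from the smaller early steps.

\begin{theorem}\label{zone}
In the setting of Theorem~\ref{main}, suppose that $\beta=\gamma/\alpha<1$, which always holds for $p=1/2$. Let $r_*=2(1-\beta)/(2-\beta)$. The normal approximation $-\ln\Pr(x_n>\epsilon_n)\sim n\epsilon_n^2/(2\sigma^2)$ holds if and only if
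\[
\liminf_{n\to\infty}\,J_n/Q_n\ge r_*^{1-\beta}(2-r_*).
\]
\end{theorem}

\begin{proof}
The function $w\mapsto\min_{0\le r\le1}\{(1-r)^2+wr^\beta\}$ is continuous, nondecreasing and at most one. It equals one exactly when $w\ge r^{1-\beta}(2-r)$ for all $r\in(0,1]$. The last expression is largest at $r=r_*$. Now apply Eq.~(\ref{law}) with $w=J_n/Q_n$.
\end{proof}

At the critical ratio, the minimiser in Eq.~(\ref{law}) jumps from $0$ to $r_*$. As an example, take $f(x)=1/(1+e^{-x})$ and $p=1/2$, with the gain $a=4$ that minimises $\sigma^2$. Then $\alpha=1$, $\gamma=1/2$, $\sigma^2=4$, $h(x)\sim x$ and $\Psi(x)=2\sinh(x/2)$. Eq.~(\ref{fixed}) becomes
\[
-\ln\Pr(x_n>\epsilon)\sim e^{-B/4}\sqrt{2\sinh(\epsilon/2)}\;\sqrt n\,\ln n .
\]
Here $r_*=2/3$, and $\ln(n\Psi(\epsilon_n))\sim\frac23\ln n$ in the critical range. By Theorem~\ref{zone}, the normal approximation holds exactly when
\[
\limsup_{n\to\infty}\frac{\epsilon_n}{\epsilon_n^*}\le1,\qquad\epsilon_n^*=\left(\frac{24\,e^{-B/2}(\ln n)^2}{n}\right)^{1/3}.
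\]
A prior that lowers $B$ therefore both makes outliers rarer and widens the range in which the normal law is valid.

These statements are asymptotic and compare sequences of equal gain. They do not predict the percentages after 30 stimuli in \cite{LMG25}, where the gains were tuned separately and outliers were counted across a population. They also assume that the stimulus is not clipped. If the maximum output of the device is built into the support of the prior, Theorem~\ref{order}(a) applies instead.

\section{Conclusion}\label{con}

This paper determined how the prior of the iterative Bayesian Robbins--Monro sequence affects its errors under binary responses. For priors that decay more slowly than a critical doubly exponential rate, one formula gives the logarithm of the error probability from the normal range up to fixed tolerances. The prior is absent from its normal part and permanently rescales its stretched-exponential part. Unimodal priors with lighter tails raise the stretching exponent, and only a support that is bounded above makes overestimates exponentially rare. For these lighter priors with unbounded support we obtained the order of the logarithm, up to a polylogarithmic factor if $q=1$. Its leading constant, and the corresponding laws for analog responses and in several dimensions, remain open.

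\end{document}
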